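# Memory-Restricted Learning when the Model Is Trained on Its Own Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The memory-restricted algorithm of Ghattas and Perera assigns each input to an expert or to a statistical model, according to a matrix of credits. The model is fitted on all inputs, including those it is never asked to predict. We ask whether the algorithm still converges if the model is fitted only on the inputs currently assigned to it. For non-degenerate binary classification it does, and the model specializes optimally to its inputs. For three labels and the same reward, we give an example with three inputs in which the normalized credits almost surely have no limit. In general the question is undecidable: on one fixed finite learning problem, the algorithm runs any Turing machine written in its initial credits, although every update is noisy.

## 1 Introduction: specialization of the model.

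In the memory-restricted learning algorithm (MRLA, for short) of Ghattas and Perera [4], several experts and one model compete for each input. The advisor with the largest credit makes the prediction and collects the reward. At every cycle the model is refitted on a fresh sample of fixed size $T$.

Hypothesis (H1) of [4] says that, at each input, exactly one advisor among the experts and the globally best model has positive mean reward. Under (H1), and for $T$ above a threshold $T_0$, Theorem 3.1 of [4] states that the algorithm *settles*: the assignment of inputs is eventually constant, and the credit matrix divided by the number of cycles converges.

Fitting the model on inputs that belong to the experts seems wasteful. In fact, the pseudo-code in Table 1 of [4] tests the candidate models only on observations where the model has the largest credit. The theory in [4] does not cover such a step, since it uses the independence between the fitted model and the credits. Our question is therefore:

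*What happens to the MRLA when the model is selected on its own inputs?*

The answer has three parts.

- If at each input the models have at most one negative mean reward, as in binary classification, the normalized credits converge almost surely, without (H1) (Theorem 3.1).
- Two negative values are enough for almost sure non-convergence, from every initial credit matrix (Theorem 3.2).
- No algorithm can decide whether the procedure settles, even for one fixed problem satisfying (H1) (Theorem 4.1).

Training competing predictors on the cases they win is an old idea (see [5]). The closest convergence results we know concern learners trained on the users who choose them (Su and Dean [13]; Narang, Dean, Ratliff and Fazel [8]), and they rely on a potential function. Shekhtman and Dean [11] found oscillations when users are strategic. Here the data are iid, and the feedback comes from the credits alone. The expanding cycles of Theorem 3.2 are analogous to those of Shapley [10] for fictitious play and of Rybko and Stolyar [9] for queues.

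Undecidability is known for walks in an orthant (Gamarnik [2]), for the Skorokhod problem [3] and for replicator dynamics [1]. Those simulations are deterministic. Ours must work with random credit updates and with a model that is wrongly selected in a positive fraction of the cycles. We borrow counter machines from Minsky [7], computation by piecewise linear recurrences from Siegelmann and Sontag [12], and the storage of numbers as delays between oscillators from Maass [6].

## 2 General description of the algorithm.

The couple $(X,Y)$ has law $\rho$ on a finite set $S_X\times S_Y$, and the marginal $\pi$ of $X$ is positive. Expert $h\in\{1,\dots,k\}$ predicts $y_h(x)$. Advisor $k+1$ is the model, chosen in a class $\mathcal F$. As in [4], the reward $R(x,u,y,h)$ is positive if $u=y$ and negative otherwise. We take rational rewards and put $K=\max|R|$.

Starting from a matrix $c_0$, cycle $j$ proceeds as follows.

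- The *leader* $h_j(x)$ maximizes $c_j(x,h)$, with ties going to the largest index. The *lead* and the *territory* of the model are
$$L_j(x)=c_j(x,k+1)-\max_{h\le k}c_j(x,h),\qquad U_j=\{x:L_j(x)\ge0\}.$$
We say that $x$ is *in* if $x\in U_j$, and *out* otherwise.
- A fresh iid training sample of size $T$ is drawn. The model $\hat f_j$ is chosen uniformly among the maximizers over $\mathcal F$ of
$$\sum_{i=1}^T R(X_i,f(X_i),Y_i,k+1)\,1_{\{X_i\in U_j\}}.\tag{1}$$
- A fresh iid validation sample of size $V$ is drawn. At each of its points $(x,y)$ the leader predicts, and $1/V$ times its reward is added to its credit at $x$.

The indicator in (1) is the only difference from the algorithm analysed in [4]. We write
$$r_h(x)=E\{R(x,y_h(x),Y,h)\mid X=x\},\qquad r(x,u)=E\{R(x,u,Y,k+1)\mid X=x\},$$
$$\Gamma_U(f)=\sum_{x\in U}\pi(x)\,r(x,f(x)).$$
The *drift* of a quantity is the conditional mean of its next increment. Positive and negative parts of vectors are taken coordinatewise, and $\|\cdot\|$ is the supremum norm or its operator norm. The letters $c,C$ denote positive constants that may change from line to line.

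**Remark 2.1:** Only the leader's credit moves. Hence the second largest credit at a given input never increases.

## 3 Theoretical results.

Let $B=\{x:r_h(x)<0\text{ for all }h\le k\}$ be the set of inputs with no good expert. We consider two hypotheses.

- **(A1)** The numbers $r_h(x)$ and $r(x,f(x))$, $f\in\mathcal F$, are non-zero. For each $U$, all maximizers of $\Gamma_U$ agree on $U$.
- **(A2)** For each $x\in B$, the set $\{r(x,f(x)):f\in\mathcal F\}$ contains at most one negative number.

**Remark 3.1:** (A1) only excludes ties. Suppose that a correct prediction earns $\alpha$ and a wrong one costs $\alpha'\le\alpha$. Then (A2) holds for two labels, since the more probable label has non-negative mean reward. It also holds for any number of labels if $Y$ is a function of $X$.

For $E\subset S_X\setminus B$, let $f_E$ maximize $\Gamma_{B\cup E}$, and put $P_E=\{x\in B:r(x,f_E(x))>0\}$.

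**Lemma 3.1** *Assume (A1) and (A2). Whenever $E\cup P_E\subset U_j\subset E\cup B$, the conditional probability that $\hat f_j$ differs from $f_E$ on $B\cup E$ is at most $|\mathcal F|e^{-cT}$.*

**Proof:** If $x\in B\setminus P_E$, then $r(x,f_E(x))$ is negative. By (A2) it is the smallest value of $r(x,f(x))$ over $\mathcal F$. Removing such inputs can only favour $f_E$, so
$$\Gamma_{U_j}(f_E)-\Gamma_{U_j}(f)\ge\Gamma_{B\cup E}(f_E)-\Gamma_{B\cup E}(f).$$
By (A1), the right side is positive unless $f=f_E$ on $B\cup E$. Apply Hoeffding's inequality. ◊

Choose $T_1$ so that, for $T\ge T_1$, the bound of the lemma is at most $1/2$ and, in its situation, the drift of the model's credit at each $x\in U_j$ has the sign of $r(x,f_E(x))$.

**Theorem 3.1** *Assume (A1), (A2) and $T\ge T_1$. For every $V$ and $c_0$, almost surely:*

*i) The leader at each $x\notin B$ is eventually constant. Let $E$ be the set of these inputs that the model keeps.*

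*ii) The inputs that are eventually always in are exactly those of $E\cup P_E$. The upper frequency of cycles in which $\hat f_j$ differs from $f_E$ on $B\cup E$ is at most $|\mathcal F|e^{-cT}$.*

*iii) $c_n/n$ converges.*

**Proof:** Let $x\notin B$. If an expert with positive mean leads infinitely often, its credit tends to $+\infty$. By Remark 2.1 it eventually leads for good. Otherwise the credit of such an expert is eventually frozen, and the largest credit is bounded below. Experts with negative mean then lead only finitely often, so the model keeps $x$. This proves i).

Fix a deterministic set $E$ and a cycle $n_0$. Consider the process which, from $n_0$ on, uses $E\cup(U_j\cap B)$ in (1). By i), the true process almost surely coincides with one of these countably many processes. It is therefore enough to study the credits on $B$ for each of them.

Put $d_j=\sum_{x\in B}L_j(x)_-$ and
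$$G_j=\sum_{x\in B}\sum_{h\le k}\big(c_j(x,h)-c_j(x,k+1)\big)_+^2 .$$
If an expert leads at $x$, only its term changes, with drift at most $K^2-cL_j(x)_-$. If the model leads, the terms at $x$ increase by at most $kK^2$ in total. So the drift of $G_j$ is at most $C-cd_j$. Since $G_j\ge0$, the averages $n^{-1}\sum_{j<n}E\,d_j$ are bounded. Fatou's lemma gives $\liminf_j d_j<\infty$ a.s.

Let $\mathcal A$ be the event that $P_E\subset U_j$ for all large $j$. From a state with $d_j\le D$, consider the following scenario.

1. For each $x\in P_E$ in turn, all validation points equal some $(x,y)$ on which the leading expert loses, until $x$ is in. Other inputs are unaffected.
2. For each $x\in P_E$ in turn, $\hat f_j$ agrees with $f_E$ on $B\cup E$ and all validation points equal $(x,f_E(x))$, until the lead at $x$ exceeds a constant $D'$.
3. No input of $P_E$ ever goes out again.

The first two stages take a bounded number of cycles, each with probability bounded below. While $P_E\subset U_j$, the leads on $P_E$ have bounded increments and drift at least $c$. By Azuma's inequality, the third stage has probability at least $1/2$ if $D'$ is large.

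Thus the conditional probability of $\mathcal A$ is bounded below whenever $d_j\le D$. Almost surely it does not tend to zero, so Lévy's zero-one law gives $P(\mathcal A)=1$. From some cycle on, Lemma 3.1 applies and the model has negative drift whenever it leads on $B\setminus P_E$. The law of large numbers for martingales now gives ii).

For iii), the same countability argument lets us use $E\cup P_E\cup(U_j\cap B)$ in (1) from a fixed cycle on. The differences between credits at the inputs of $B\setminus P_E$ then form a Markov chain. Since the rewards are rational, this chain has finitely many states in each bounded set.

At these inputs every leader has drift at most $-c$. If $\bar c_j(x)$ is the average credit at $x$, the drift of $\sum_h(c_j(x,h)-\bar c_j(x))^2$ is at most
$$C-c\big(\max_h c_j(x,h)-\bar c_j(x)\big).$$
Hence the time averages of the laws of the chain are tight.

In any countable Markov chain, the frequency of visits to each state converges a.s. By tightness the sum of these limits has mean one, so it equals one a.s. The frequency of every set of states therefore converges. In particular, each pattern of leaders has a limiting frequency. The drift of $c_j$ is a function of this pattern, and iii) follows. ◊

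From now on there is a single expert. The drift of $L_j(x)$ then depends only on $U_j$, and we denote it by $b_x(U_j)$. The last part of the next lemma says that two inputs cannot keep entering and leaving the territory together.

**Lemma 3.2** *There are events $\Omega_N$, with $P(\Omega_N)\to1$ uniformly in $c_0$, on which the following holds for all $0\le j\le j'\le n$, with $\delta=(n+N)^{2/3}$.*

*i) $L_{j'}(x)-L_j(x)=\sum_{j\le i<j'}b_x(U_i)+O(\delta)$.*

*ii) If $x\in B$ and $L_0(x)\ge-N^{2/3}$, then $L_j(x)\ge-O(\delta)$.*

*iii) Let $x\ne x'$ be as in ii). Among the cycles of $[j,j')$, let $N_1$ count those where exactly one of $x,x'$ is out, and $N_2$ those where both are out. Then $N_2\le CN_1+O(\delta)$.*

*The constants do not depend on $c_0$, $N$ or $n$.*

**Proof:** We use finitely many martingales $M$, started at zero and with bounded increments. Let $\Omega_N$ be the event that all of them satisfy $|M_n|\le(n+N)^{2/3}$ for every $n$. By Azuma's inequality, $P(\Omega_N^c)\le C\sum_{n>N}e^{-cn^{1/3}}$.

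Part i) uses the martingale part of $L(x)$. For ii), go back to the last cycle at which $x$ was in, or to cycle $0$. After that cycle the drift is positive, and i) applies.

For iii), consider a cycle in which both inputs are out. Call it *near* if the deficit $-L$ at one of them is at most the largest loss that the expert can suffer there. Call it *far* otherwise.

In a near cycle, with probability at least $c$, all validation points produce that loss. Exactly one of the two inputs is then out at the next cycle. Therefore $N_{\rm near}\le CN_1+O(\delta)$.

Now let $G=\min(L(x)_-,L(x')_-)$. In a far cycle both inputs stay out, and $G$ has drift at most $-c$. In the remaining cycles $G$ increases by at most $K$, and only in a near cycle or upon entering a run of cycles with both inputs out. Each such run, except perhaps the last, ends with a near cycle. Since $0\le G=O(\delta)$ by ii), we obtain $cN_{\rm far}\le2KN_{\rm near}+O(\delta)$. ◊

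Consider the following problem. Let $S_X=S_Y=\mathbb Z/3\mathbb Z$, with $X$ uniform and
$$P(Y=x\mid X=x)=\tfrac58,\qquad P(Y=x+1\mid X=x)=\tfrac38 .$$
Every advisor earns $3$ when right and loses $2$ when wrong. The expert predicts $x+1$. The class $\mathcal F$ consists of the three constant functions and $x\mapsto x+1$.

**Theorem 3.2** *This problem satisfies (A1). For every sufficiently large $T$, every $V$ and every $c_0$, almost surely each input changes leader infinitely often, while*
$$\liminf_n\ \frac1n\max_xL_n(x)>0 .$$
*In particular, $c_n/n$ almost surely does not converge.*

**Proof:** At input $x$, the predictions $x,x+1,x+2$ have mean rewards $9/8,-1/8,-2$. So the unique best model is $x\mapsto x+1$ on $S_X$, and the constant $i$ on both $\{i-1,i\}$ and $\{i\}$. This gives (A1). It also gives the following values of $24\,b_x(U)$ in the limit $T\to\infty$.

| $U$ | $x=i-1$ | $x=i$ | $x=i+1$ |
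|---|---|---|---|
| $S_X$ | $-1$ | $-1$ | $-1$ |
| $\{i-1,i\}$ | $-1$ | $9$ | $1$ |
| $\{i\}$ | $1$ | $9$ | $1$ |
| $\emptyset$ | $1$ | $1$ | $1$ |

Take $T$ so large that every entry is accurate to $1/2$. The entries for $x\notin U$ are exact. By symmetry, the three true values in the first row are equal. Almost surely, Lemma 3.2 holds with errors $o(n)$.

Call a cycle *split for $W$* if some but not all inputs of $W$ are in. We claim that split cycles have positive lower frequency in two situations: when $W=S_X$, and when $W=\{i-1,i+1\}$ and $i$ is eventually always in.

In both situations, a late cycle that is not split has either all of $W$ out or $U_j=S_X$. By Lemma 3.2 iii), the number of cycles of the first kind up to $n$ is at most $CN_{\rm split}+o(n)$. If $N_0$ counts those of the second kind, parts i) and ii) give $N_0/48\le K(n-N_0)+o(n)$. These two inequalities prove the claim.

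Let $\Phi_j=\sum_xL_j(x)-3\min_xL_j(x)$. If the minimum is attained at $z$, the drift of $\Phi_j$ is at least $\sum_xb_x(U_j)-3b_z(U_j)$. This is zero for $U_j=S_X$ and for $U_j=\emptyset$. In the other cases $z$ is out, and it is at least $5/24$. By the claim, $\liminf\Phi_n/n>0$. Since $\min_xL_n(x)\ge-o(n)$, the displayed inequality follows.

Suppose now that $i$ is eventually always in. The drift of $L(i+1)-L(i-1)$ is zero when $U_j$ is $S_X$ or $\{i\}$, and is at least $1/24$ in the other two cases. By the claim, $L_n(i+1)\to\infty$. So eventually $U_j\supset\{i,i+1\}$. The drift at $i$ is then at most $-1/48$, which is a contradiction.

No input stays out forever either, since its drift is positive while it is out. Finally, if $c_n/n$ converged, some lead would grow linearly and that input would stay in. ◊

**Remark 3.2:** With this reward, every problem with two labels satisfies (A2). Hence the number of labels in Theorem 3.2 is the smallest possible under (A1).

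## 4 A universal credit matrix.

### 4.1 Construction

We first show that any table of drifts can be obtained exactly, despite the errors of model selection. Fix $V$.

**Lemma 4.1** *Let $S$ be a non-empty finite set, and let integers $b_x(U)$ be given for $x\in U\subset S$. For every large $T$ there are a rational law $\rho$ with inputs $S\cup\{0\}$, a class $\mathcal F$ and rewards for the model with the following property. On the territory $U\cup\{0\}$, the model's credit has drift exactly $b_x(U)$ at each $x\in U$, and drift at least $1$ at $0$.*

**Proof:** Put $d=|S|$, $J=2^d$ and $K_1=2d\max|b|+1$. For $W\subset S$ define
$$\alpha(x,W)=\begin{cases}b_x(W)&x\in W,\\-(d+1)K_1&x\in S\setminus W,\\(d+1-|W|)K_1&x=0.\end{cases}$$
The sum of $\alpha(x,W)$ over $x\in U\cup\{0\}$ is largest at $W=U$, by a margin of at least $1$. Indeed, the margin is at least $K_1-2d\max|b|$ if $U\subsetneq W$, and at least $(d+1)K_1-dK_1-2d\max|b|$ if $U\not\subset W$.

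Let $X$ be uniform and let $Y$ be independent of $X$. The labels are the subsets of $S$, each with probability $q=T/(JT+1)$, and a label $*$ with probability $\theta=1/(JT+1)$. The models are the constants $W\subset S$, numbered by $\iota(W)\in\{1,\dots,J\}$. Their reward is
$$(d+1)\Big[\alpha'(x,W)+M\big(1_{\{y=W\}}-q\big)+\frac{\iota(W)}{2JT}\big(1_{\{y=*\}}-\theta\big)\Big].$$
Here $M=(J+1)(\max|\alpha|+3)$, and $\alpha'$ is within $1$ of $\alpha$. The reward is positive if $y=W$ and negative otherwise. Its last two terms are centred, so $\pi(x)r(x,W)=\alpha'(x,W)$.

First take $\alpha'=\alpha$. Suppose that $m\ge1$ training points lie in the territory, and that $m_*$ of them have label $*$. After division by $d+1$, the scores of two models $W\ne W'$ differ by an integer plus
$$\frac{\iota(W)-\iota(W')}{2JT}(m_*-m\theta).$$
Since $0<m\theta<1$, this term has modulus between $\theta/(2JT)$ and $1/2$. Therefore changing $\alpha'$ by less than $\theta/(4JT^2)$ never changes the selected model. If $m=0$, the selection is uniform in any case.

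Let $\Pi(U,W)$ be the probability of selecting $W$ on the territory $U\cup\{0\}$. The matrix $\Pi$ is rational. Hoeffding's inequality gives $\|\Pi-\mathrm{Id}\|\le Ce^{-cT}$, with constants independent of $T$. Now set
$$\alpha'(x,\cdot)=\Pi^{-1}\alpha(x,\cdot).$$
This change is $O(e^{-cT})=o(T^{-3})$, so it leaves $\Pi$ unchanged for large $T$. The drift at $x$ is then $\sum_W\Pi(U,W)\alpha'(x,W)=\alpha(x,U)$. ◊

We use the following theorem of Minsky [7]. There is a machine $\mathcal M$ with finitely many states and two counters, which it can increment, decrement when positive, and test for zero, with this property: from any Turing machine one can compute an integer $\nu$ such that the Turing machine halts if and only if $\mathcal M$ halts from the counters $(\nu,0)$. We let the halting state repeat forever.

**Lemma 4.2** *There are a rational square matrix $A_0$, a constant $C_0$, and rational vectors $v_0\ge0$ computable from $\nu$, such that the following holds. Let $\eta\le4^{-\nu}/C_0$, and let a finite or infinite sequence starting at $v_0$ satisfy*
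$$\|v_{t+1}-(A_0v_t)_+\|\le\eta\,8^{-t}.$$
*Then*
$$\|v_t\|\le C_0,\qquad|v_t(1)-1|\le C_0\eta,\qquad|v_t(2)-\chi_t|\le C_0\eta .$$
*Here $\chi_t\in\{0,1\}$ is always $0$ if $\mathcal M$ does not halt, and eventually $1$ if it halts.*

**Proof:** Code a configuration by a unit $e=1$, an indicator $q_s$ for each state $s$, and $x_i=4^{-n_i}$ for the two counter values $n_i$. Put $[v]=\min(e,(3v-e)_+)$. This equals $0$ for $v\le e/3$ and $e$ for $v\ge2e/3$.

A rule $\omega$ of $\mathcal M$ is specified by a state $s$ and the outcomes of the two zero tests. Let $\lambda_\omega$ be the minimum of $[q_s]$ and, for $i=1,2$, of $[x_i]$ if the rule requires $n_i=0$ or of $e-[x_i]$ otherwise. Define a map $\Psi$ by taking the positive parts of
$$e'=e,\qquad q_s'=\sum_{\omega\text{ leading to }s}\lambda_\omega,\qquad x_i'=\sum_\omega\min(2\lambda_\omega,\mu_{\omega,i}x_i).$$
The factor $\mu_{\omega,i}$ is $1/4$, $1$ or $4$ according as $\omega$ increments, keeps or decrements counter $i$.

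Suppose that $e$, the $q_s$ and the numbers $4^{n_i}x_i$ are within $1/100$ of their correct values. Then $\lambda_\omega=e$ for the applicable rule, and $\lambda_\omega=0$ for the others. So $\Psi$ performs one step of $\mathcal M$. It preserves $e$ and $4^{n_i}x_i$, and it resets each $q_s$ to exactly $0$ or $e$.

The map $\Psi$ is built from rational linear maps and positive parts. Representing signed quantities as differences, we can write $\Psi=\Psi_p\circ\dots\circ\Psi_1$ with $\Psi_i(v)=(B_iv)_+$. Let $A_0$ be the block-cyclic matrix that sends block $i-1$ to block $i$ by $B_i$, with block indices modulo $p$. In $v_0$, block $i$ contains the image of the initial code under $\Psi_i\circ\dots\circ\Psi_1$, for $0\le i<p$. The first two coordinates are $e$ and the indicator of the halting state in block $0$.

The recurrence runs $p$ copies of the computation. The copy in block $0$ at time $t$ has made $l=\lceil t/p\rceil$ steps. Since the $\Psi_i$ are Lipschitz, its $l$-th step has error at most $C\eta8^{-l}$.

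After $l$ steps the counters are at most $\nu+l$. The accumulated error in $4^{n_i}x_i$ is therefore at most $C\eta\sum_l4^{\nu+l}8^{-l}\le C\eta4^\nu$. The errors in $e$ and in the $q_s$ are at most $C\eta$. For $C_0$ large all of these remain below $1/100$, and the lemma follows by induction. ◊

Let $m$ be the size of $A_0$. Choose an integer $g\ge8$ such that $A=g^3A_0$ has integer entries.

The set $S$ consists of two special inputs $\kappa,\beta$ and three *layers* indexed by $\ell\in\mathbb Z/3\mathbb Z$. Layer $\ell$ contains a clock $z_\ell$, a reference $w_\ell$, and data inputs $a_{\ell,1},\dots,a_{\ell,m}$. Layer $1$ also contains inputs $u_1,\dots,u_m$. The clocks reproduce the cycle of Theorem 3.2, and the $u_i$ will compute positive parts.

Given $U$, write $o(x)=1_{\{x\notin U\}}$ and $\Delta_\ell=\big(2o(w_\ell)-2o(a_{\ell,i})\big)_{i\le m}$. If $\kappa\in U$ and $\beta\notin U$, we prescribe, for $x\in U$ in layer $\ell$,
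$$b_x(U)=-1+2(g+1)\,o(z_{\ell+1})+I_x,$$
where
$$\begin{aligned}
I_{z_\ell}&=0,\qquad I_{w_\ell}=g\,o(z_{\ell-1}),\\
I_{a_{\ell,i}}&=g\,o(z_{\ell-1})+\Delta_{\ell-1}(i)\quad(\ell=0,1),\\
I_{u_i}&=2g\,o(z_0)+((A-\mathrm{Id})\Delta_0)(i),\\
I_{a_{2,i}}&=g\,o(z_1)+(A\Delta_1)(i)+2o(u_i).
\end{aligned}$$
For such $U$ we also set $b_\kappa(U)=\Delta_0(1)-2\Delta_0(2)$. Observe that $I_x=0$ when all of layer $\ell-1$ is in.

If $\kappa,\beta\notin U$, all prescribed drifts are $1$. If $\beta\in U$, they are $-1$ at $\kappa$ and $\beta$, and $1$ elsewhere.

Apply Lemma 4.1, and let the expert always predict $*$. Outside $\{\kappa,\beta\}$, choose its rewards so that the lead of an input that is out has drift $1$.

At $\kappa$ and $\beta$, the expert earns $1$ when right and loses a small rational amount $\tau$ when wrong. Let $Q$ be a common denominator of the increments of the model's credits. Choose $\tau$ so that the expert's mean reward is positive, and so that its credit ever falls by $1/Q$ from its starting value with probability at most $1/400$. This is possible: for $\tau\le\tau_0$ its walk dominates $\tau/\tau_0$ times the walk for $\tau_0$, whose minimum is a.s. finite when $\tau_0$ is small.

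The globally best model is the constant $S$. Its mean reward is negative at $\kappa,\beta$ and positive elsewhere, so (H1) holds. These means stay away from zero as $T$ grows, while the selection error is exponentially small. We may therefore fix $T$ with $T\ge T_0$.

### 4.2 Result

**Theorem 4.1** *For this fixed problem, one can compute from any Turing machine an integer matrix $c_0$ such that, with probability at least $0.99$:*

*i) if the machine halts, the algorithm settles;*

*ii) if it does not halt, the leaders change forever and $c_n/n$ does not converge.*

*Hence no algorithm can decide from $c_0$ whether the probability of settling is at least $0.99$ or at most $0.01$, even under the promise that one of these holds.*

**Proof:** Put $C_1=\|A\|+2$ and fix a rational $0<\varepsilon\le1/(16C_0C_1^2)$. Let $s_0$ be a large integer and $\xi^0=\varepsilon s_0v_0$. The expert's initial credits are zero. Those of the model are as follows, with $s_0$ chosen to make them integers.

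| input | $z_0$ | $w_0$ | $a_{0,i}$ | $u_i$ | rest of layer 1 | layer 2 | $0$ | $\kappa$ | $\beta$ |
|---|---|---|---|---|---|---|---|---|---|
| credit | $0$ | $s_0/2$ | $s_0/2+\xi^0(i)$ | $s_0+\xi^0(i)$ | $s_0$ | $0$ | $s_0$ | $\varepsilon s_0$ | $-1$ |

We work on the event that $\Omega_{s_0}$ holds, $\beta$ never comes in, and $\kappa$ never returns once it is out. For large $s_0$ this event has probability at least $0.99$. On it, input $0$ is always in, by Lemma 3.2 i). We follow the process as long as $\kappa$ is in.

*Phases.* Let $\sigma_0=0$. Phase $n$ starts at $\sigma_n$, and we write $\ell=n\bmod3$. It ends at the first later cycle $\sigma_{n+1}$ at which an input of layer $\ell+1$ is out. Define
$$s_n=L_{\sigma_n}(z_{\ell+1}),\qquad\xi^n(i)=L_{\sigma_n}(a_{\ell,i})-L_{\sigma_n}(w_\ell),\qquad\delta_n=(g^ns_0)^{2/3}.$$
Within phase $n$, the sign $\approx$ means equality up to $O(\delta_n)$, with constants independent of $n$, $\nu$ and $s_0$. We prove by induction that, at $\sigma_n$:

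- a) $\sigma_n\le g^ns_0$ and $\frac12g^ns_0\le s_n\le2g^ns_0$.
- b) $L(z_\ell)\approx0$ and $L(w_\ell)\approx s_n/2$. Apart from the $u_i$, the leads in layer $\ell+1$ are $\approx s_n$ and those in layer $\ell-1$ are $\approx0$.
- c) $\|\xi^n\|\le s_n/(4C_1)$. If $\ell=0$, then also $L(u_i)\approx s_n+\xi^n(i)$.

These hold for $n=0$. Let $0\le t\le\min(2s_n,\sigma_{n+1}-\sigma_n)$. Write $d_x=L_{\sigma_n}(x)$, and let $N_x(t)$ count the cycles at which $x$ is out among the first $t$ of the phase.

*Layer $\ell-1$ is rarely out.* Let $x$ belong to this layer. The drift of $L(x)-L(z_\ell)$ is $2$ if only $x$ is out, $2g$ if only $z_\ell$ is out, and $0$ otherwise. This difference starts above $-O(\delta_n)$. By Lemma 3.2 ii), it is at most $O(\delta_n)$ whenever $x$ is out. So, up to the last cycle at which $x$ is out, exactly one of the two inputs is out in only $O(\delta_n)$ cycles. Lemma 3.2 iii) then gives $N_x(t)\approx0$.

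*Layer $\ell$ falls.* For $x$ in this layer, the terms $I_x$ consequently contribute only $O(\delta_n)$. Hence
$$L_{\sigma_n+t}(x)\approx d_x-t+2N_x(t).$$
The left side is at least $-O(\delta_n)$, and it is negative at the last cycle at which $x$ is out. It follows that
$$2N_x(t)\approx(t-d_x)_+,\qquad L_{\sigma_n+t}(x)\approx(d_x-t)_+.\tag{2}$$
In particular $N_{z_\ell}(t)\approx t/2$. So every lead in layer $\ell-1$ increases by $gt+O(\delta_n)$.

*Layer $\ell+1$ receives the data.* By (2), the sum of $\Delta_\ell(i)$ over the first $t$ cycles is
$$\approx(t-s_n/2)_+-(t-s_n/2-\xi^n(i))_+ .\tag{3}$$
This expression lies between $0$ and $\xi^n(i)$, and equals $\xi^n(i)$ for $t\ge3s_n/4$.

The lead of $z_{\ell+1}$ is $\approx s_n-t$. Every other lead in that layer is at least
$$s_n-t+gt/2-C_1\|\xi^n\|-O(\delta_n)\ge s_n/2 .$$
Therefore it is the clock that ends the phase, and
$$\sigma_{n+1}-\sigma_n\approx s_n,\qquad s_{n+1}\approx gs_n .$$
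Since $\sum_n\delta_n/(g^ns_0)=O(s_0^{-1/3})$, statement a) persists.

The same formulas give b) at $\sigma_{n+1}$. Its constants do not grow with $n$. Indeed, by (2), the error in each lead other than those of the $u_i$ is erased once every three phases.

*One round.* Let $n=3j$ and $\xi=\xi^n$. Define $e_j(i)=L_{\sigma_n}(u_i)-s_n-\xi(i)$, so that $e_0=0$, and put $\zeta=A\xi+e_j$. By (2) and (3), the next three phases act as follows.

- After phase $n$, we have $\xi^{n+1}\approx\xi$ and $L(u_i)\approx s_{n+1}+\zeta(i)$.
- After phase $n+1$, we have $L(u_i)\approx\zeta(i)_+$ and $2N_{u_i}\approx\zeta(i)_-$. Hence $\xi^{n+2}\approx A\xi+\zeta_-=\zeta_+-e_j$.
- After phase $n+2$, we have $\xi^{n+3}\approx\xi^{n+2}$ and $L(u_i)\approx s_{n+3}+\zeta(i)_+$.

Thus $e_{j+1}\approx e_j$. As $\delta_n$ grows geometrically, $e_j=O(\delta_{3j})$, and therefore
$$\xi^{n+3}\approx(A\xi^n)_+ .$$

Put $m_j=\varepsilon s_0g^{3j}$ and $v_j=\xi^{3j}/m_j$. We have shown that
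$$\|v_{j+1}-(A_0v_j)_+\|\le Cs_0^{-1/3}g^{-j}.$$
Lemma 4.2 applies as soon as $s_0\ge C\,4^{3\nu}$, and such an $s_0$ is computable from $\nu$. It gives $\|\xi^{3j}\|\le C_0m_j$. In the two intermediate phases the norm is at most $C_0C_1m_j+O(\delta_{3j})$. The choice of $\varepsilon$ now yields c), which completes the induction.

*The input $\kappa$.* By (3), round $j$ changes $L(\kappa)$ by
$$m_j\big(v_j(1)-2v_j(2)\big)+O(\delta_{3j})=m_j\big(1-2\chi_j+O(s_0^{-1/3})\big).\tag{4}$$

Suppose that the machine does not halt. By (3), during round $j$ the lead of $\kappa$ never falls more than $O(s_0^{-1/3})m_j$ below its value at the start of the round. By (4) and induction, that value is at least $m_j/(2g^3)$. So $\kappa$ stays in, and the phases go on forever.

The clock $z_0$ is then out at every $\sigma_{3j}$ with $j\ge1$. At $\sigma_{3j-1}$ its lead is $s_{3j-1}\ge\sigma_{3j-1}/2$. This proves ii).

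Suppose that the machine halts. If $\kappa$ stayed in, (4) would be below $-m_j/2$ for all large $j$, which is impossible. So $\kappa$ goes out, and it never returns. From then on, every lead outside $\{\kappa,\beta\}$ has drift at least $1$ and tends to infinity. The leaders are eventually constant, and $c_n/n$ converges by the law of large numbers. This proves i). ◊

**Remark 4.1:** The problem in Theorem 4.1 has many labels and carefully chosen rewards. We do not know whether undecidability already holds for three labels and the reward of Theorem 3.2.
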